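# When can tuning repair a wrong prior in Bayesian linear regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the prior of a Bayesian linear regression is wrong, its hyper-parameters and the noise level are commonly retuned by cross-validation. We determine when tuning can recover the Bayes-optimal prediction error for the expectation consistent (EC) approximation with a Gaussian or flat spike-and-slab prior. The setting is the large-system limit with an i.i.d. Gaussian design, a regular non-Gaussian i.i.d. signal, and no algorithmically hard phase. An asymptotic solution of the EC equations attains the optimum if and only if the signal law belongs to an explicit family of mixtures of a spike and $n$ Gaussians, $n=1,2,\ldots$. The assumed noise variance must then be $n$ times the true one. For $n\ge2$, the stationarity condition of the EC marginal likelihood excludes the optimum. For every signal law outside the family, all tuning rules lose a positive amount. We also give a characterization for an arbitrary fixed prior, and a finite-size admissibility theorem for the exact posterior mean with a Gaussian slab and a generic design.

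## I. Introduction

Suppose that data are generated as
$$y=X^\top w^0+\sigma g,\tag{1}$$
where $X=(x_1,\ldots,x_M)$ is an $N\times M$ matrix, $\sigma>0$, and $g$ is a standard Gaussian vector. An analyst who does not know the law of $w^0$ postulates a prior $\prod_i\phi(dw_i)$ and a noise variance $\beta^{-1}$. The posterior is proportional to $e^{-\beta\,\mathrm{RSS}(w)}\prod_i\phi(dw_i)$, where $\mathrm{RSS}(w)=\frac12|y-X^\top w|^2$. Two standard sparse choices, with $0<\rho<1$, are
$$\phi=(1-\rho)\delta_0+\rho\,\mathcal N(0,\tau)\qquad\text{and}\qquad\phi=(1-\rho)\delta_0+\rho\,dw.\tag{2}$$

Kabashima, Obuchi and Uemura [1] apply the EC approximation of [2] to both priors and derive a cheap formula for the leave-one-out cross-validation (CV) error. Their motivation is that the model is usually wrong, so that CV should guide the tuning in place of the marginal likelihood.

This raises the question of how much tuning can achieve. The Bayes-optimal error should be reachable when the true signal law is Bernoulli–Gaussian. Is this the only case?

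It is not, and we list all the cases. We work in the synthetic model of [1], with a general non-Gaussian signal law $P_0$ that satisfies a regularity condition and has no hard phase. Solutions of the EC equations are allowed a vanishing residual. The answer has three parts.

- For each integer $n\ge1$ there are explicit laws $P_0$, made of a spike and $n$ Gaussians, for which the one-slab model is Bayes-optimal after tuning. The tuning must choose $\beta^{-1}=n\sigma^2$.
- For $n\ge2$, marginal-likelihood tuning misses this optimum. This gives solvable instances of the argument made for CV in [1].
- For all other $P_0$, no choice of hyper-parameters and no EC solution approaches the optimum. With the flat slab this holds for every non-Gaussian $P_0$ satisfying our assumptions.

The integer $n$ counts replicas in the construction. In the converse it appears as the multiplicity of a complex zero of a scalar partition function.

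## II. Related work

Rigorous work on approximate CV, such as [3], [4], asks how accurately the prediction error is estimated. Our question concerns the smallest error that tuning can produce. Mismatched Bayesian regression is analysed rigorously in [5] in a log-concave setting, which excludes the priors (2).

Three works are closest to ours. Advani and Ganguli [6] argue, by matching fixed points of message-passing algorithms, that a freely designed penalty reproduces Bayes-optimal inference for log-concave signals. Our sufficiency proof also matches fixed points. Celentano and Montanari [7] prove that convex penalties fall short of Bayes message passing when a Gaussian smoothing of $P_0$ is not log-concave; rotationally invariant designs are studied in [8]. These lower bounds do not cover EC estimators for (2), whose effective penalties can be non-convex. Antenucci et al. [9] hypothesize, in low-rank matrix estimation, that tuning a mismatched model so as to restore a Nishimori identity yields the Bayes-optimal error. For regression with the priors (2), we identify exactly when that error is reachable. We know of no earlier classification of this kind.

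Representing an integer power of a partition function by coupled copies is the classical replica construction, used algorithmically in [10]. Which powers of a Laplace transform are again Laplace transforms is a classical question on exponential dispersion models [11]. Which rules of Tweedie type are Bayes rules is discussed in [12], [13].

## III. Tuning of the EC estimator

### A. EC equations and the reference estimator

In this section the entries of $X$ are i.i.d. $\mathcal N(0,1/N)$, those of $w^0$ are i.i.d. with law $P_0$, and $M/N\to\alpha\in(0,\infty)$. For $m\in\mathbb R^N$ we write $\|m\|^2=|m|^2/N$. The prediction error is $\epsilon_g(m)=\frac12(\sigma^2+\|m-w^0\|^2)$.

For $E>0$ define
$$L_\phi(h;E)=\int e^{-Ew^2/2+hw}\,\phi(dw),\qquad f_\phi=\partial_h\ln L_\phi .$$
We write $L_0,f_0$ when $\phi=P_0$. The function $L_\phi(\cdot\,;E)$ is entire, of order at most two, and positive on $\mathbb R$. Set
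$$\gamma=E/\beta,\qquad F(\xi)=f_\phi(\beta\xi;E),\qquad u=X(y-X^\top m),\qquad \xi=u+\gamma m .$$
For this ensemble the function $G$ of [1] has the limit $G(x)=-\frac\alpha2\ln(1-x)$. The stationarity conditions of the EC free energy become
$$m_i=F(\xi_i),\qquad \gamma\Big(1+\frac1N\sum_iF'(\xi_i)\Big)=\alpha.\tag{3}$$
For $0<\delta\le\alpha$, we call $(m,E)$ a *$\delta$-solution* if $\|m-F(\xi)\|\le\delta$ and the second equation holds to within $\delta$. Since $F'\ge0$, this implies $\gamma\le2\alpha$.

In this notation, the CV formula of [1] is
$$\frac1{2M}\sum_{\mu}\frac{(y_\mu-x_\mu^\top m)^2}{(1-x_\mu^\top H^{-1}x_\mu)^2},\qquad H=XX^\top+\mathrm{diag}\big(1/F'(\xi_i)-\gamma\big).\tag{4}$$
Both (3) and (4) depend on the postulated model only through the pair $(F,\gamma)$.

The EC estimate of the log marginal likelihood is minus the EC free energy plus $\frac M2\ln\beta$, up to a constant. Setting its $\beta$-derivative to zero and using (3) gives
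$$\frac{2\,\mathrm{RSS}(m)}M=\frac{\gamma}{\alpha\beta}.\tag{5}$$

Let $v(E)$ be the minimum mean square error for estimating $w\sim P_0$ from $w+Z/\sqrt E$, with $Z$ standard Gaussian. Let $E_*$ be the smallest positive solution of
$$E\,(\sigma^2+v(E))=\alpha.\tag{6}$$
Put $v_*=v(E_*)$, $\gamma_*=\sigma^2E_*$ and $F_0(\xi)=f_0(\xi/\sigma^2;E_*)$. We use two assumptions.

**(A1)** $P_0$ is neither Gaussian nor a point mass, and all its moments are finite. The derivative $\partial_hf_0(h;E)$ is bounded in $h\in\mathbb R$, locally uniformly in $E>0$.

**(A2)** There is no hard phase: the posterior mean $\langle w\rangle_0$ of the true model satisfies $\mathbb E\|\langle w\rangle_0-w^0\|^2\to v_*$.

The regularity in (A1) holds for laws with bounded support, for finite mixtures of atoms and Gaussians, and for Bernoulli–Laplace laws. Assumption (A1) implies that $F_0$ is not affine. Assumption (A2) holds whenever (6) has a unique solution [14]. Under (A2), the optimal prediction error is $\epsilon_*=\frac12(\sigma^2+v_*)$.

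The following lemma collects standard properties of Bayes approximate message passing.

**Lemma 1.** Assume (A1). There is an estimator $m^\circ$ with $\mathbb E\|m^\circ-w^0\|^2\to v_*$ such that, for $u^\circ=X(y-X^\top m^\circ)$ and $\xi^\circ=u^\circ+\gamma_*m^\circ$, the following hold in probability:

1. $\|m^\circ-F_0(\xi^\circ)\|\to0$.
2. The empirical law of the $\xi_i^\circ$ tends to the law of $\gamma_*(w+Z/\sqrt{E_*})$.
3. $2\,\mathrm{RSS}(m^\circ)/M\to\sigma^2\gamma_*/\alpha$.

*Proof.* Let $E^0=\alpha/(\sigma^2+\mathbb Ew^2)$ and $E^{t+1}=\alpha/(\sigma^2+v(E^t))$, so that $E^t\uparrow E_*$. Let $\eta_t(z)=f_0(E^tz;E^t)$. Starting from $m^0=0$ and $r^0=y$, iterate
$$z^t=m^t+Xr^t/\alpha,\qquad m^{t+1}=\eta_t(z^t),\qquad r^{t+1}=y-X^\top m^{t+1}+b_tr^t,$$
where $b_t=(\alpha N)^{-1}\sum_i\eta_t'(z_i^t)$.

State evolution [15], [16] states the following for Lipschitz $\eta_t$. The empirical law of $(w^0_i,z_i^0,\ldots,z_i^t)$ converges, with second moments, to that of $(w,w+Z_0,\ldots,w+Z_t)$. Here $(Z_t)$ is centred Gaussian and independent of $w$, and
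$$\lim_N\frac{r^{t'}\!\cdot r^t}M=\alpha\,\mathbb EZ_{t'}Z_t=\sigma^2+\mathbb E(\mathsf m_{t'}-w)(\mathsf m_t-w),$$
with $\mathsf m_0=0$ and $\mathsf m_{t+1}=\eta_t(w+Z_t)$.

We claim that $\mathbb EZ_{t'}Z_t=1/E^t$ for $t'\le t$. For $t'=0$ this is the orthogonality property of conditional expectation. If it holds for $(t',t)$, then $w+Z_{t'}$ equals $w+Z_t$ plus independent noise, and orthogonality gives it for $(t'+1,t+1)$.

Consequently $\|m^{t+1}-m^t\|$ and $|r^{t+1}-r^t|/\sqrt M$ vanish when $N\to\infty$ and then $t\to\infty$. In the same limit $1-b_t\to1-E_*v_*/\alpha=\gamma_*/\alpha$. Up to vanishing root mean square errors, we therefore have
$$y-X^\top m^t=(\gamma_*/\alpha)r^t,\qquad X(y-X^\top m^t)+\gamma_*m^t=\gamma_*z^t,\qquad m^t=F_0(\gamma_*z^t).$$
Since $|r^t|^2/M\to\alpha/E_*$, statements 1–3 hold for $m^\circ=m^{t(N)}$ when $t(N)$ grows slowly enough. Finally, reset $m^\circ$ to zero on the event $\|m^\circ\|^2>\mathbb Ew^2+1$, whose probability vanishes. Then $\|m^\circ-w^0\|^2$ is uniformly integrable, and its mean tends to $v_*$. ∎

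### B. Classification of the signals that can be repaired

For an integer $n\ge1$ and parameters $\lambda>0$, $0<s<1$, $E>0$, define the probability law
$$P_{n,\lambda,s,E}\ \propto\ \sum_{j=0}^n\binom nj\frac{\lambda^j}{\sqrt{1-js/n}}\ \mathcal N\!\Big(0,\frac{js}{(n-js)E}\Big).\tag{7}$$
The term $j=0$ is the spike. We say that $P_0$ *has order $n$* if $P_0=P_{n,\lambda,s,E_*}$, where $E_*$ is its own smallest solution of (6). The mixture then determines $(n,\lambda,s)$. Order one means Bernoulli–Gaussian. Theorem 3 below shows that every order occurs, for every $\alpha$ and $\sigma$.

**Theorem 1.** Assume (A1), and let the postulated prior range over both families in (2).

(a) Suppose that $P_0$ has order $n$, with parameters $\lambda,s$. Take the Gaussian slab with
$$\beta=\frac1{n\sigma^2},\qquad \tau=\frac{ns}{(1-s)E_*},\qquad \frac\rho{1-\rho}=\frac\lambda{\sqrt{1-s}},\qquad E=\frac{E_*}n.\tag{8}$$
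Then $(F,\gamma)=(F_0,\gamma_*)$. For some $\delta_N\to0$, the pair $(m^\circ,E)$ is a $\delta_N$-solution with probability tending to one.

(b) Suppose that $P_0$ has no order. There is $\delta>0$ such that, with probability tending to one, every $\delta$-solution for every choice of hyper-parameters satisfies $\|m-m^\circ\|^2>\delta$.

(c) In case (a), fix a neighbourhood of (8). There is $\delta>0$ such that, with probability tending to one, every $\delta$-solution with $\|m-m^\circ\|^2\le\delta$ uses the Gaussian slab and has $(\beta,\tau,\rho,E)$ in that neighbourhood.

Parts (b) and (c) put no restriction on the hyper-parameters, and they cover unstable and glassy solutions as well. A *tuning rule* is any map from the data to hyper-parameters and a pair $(m,E)$. We call it *$\delta$-accurate* if it returns a $\delta$-solution with probability tending to one.

**Corollary 1.** Assume (A1) and (A2).

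(a) If $P_0$ has an order, the solution in Theorem 1(a) satisfies $\mathbb E\epsilon_g\to\epsilon_*$.

(b) If $P_0$ has no order, there is $\delta>0$ such that every $\delta$-accurate rule has $\liminf\mathbb E\epsilon_g\ge\epsilon_*+\delta/4$.

(c) If $P_0$ has order $n\ge2$, the conclusion of (b) holds for the $\delta$-accurate rules that also satisfy (5) to within $\delta$, with probability tending to one.

In case (a), the formula (4) returns exactly the same number for the wrong model as for the true one, because $(F,\gamma)=(F_0,\gamma_*)$.

The next theorem treats an arbitrary prior and explains the form of (7). For a probability law $\phi$, let $\phi^{[n,E]}$ be the law of $\bar w=\frac1n\sum_\ell w_\ell$ under the probability measure proportional to
$$\exp\Big(-\frac E2\sum_{\ell=1}^n(w_\ell-\bar w)^2\Big)\prod_{\ell=1}^n\phi(dw_\ell).$$

**Theorem 2.** Assume (A1). Fix a probability law $\phi$ and $\beta,E>0$, and put $\nu=1/(\beta\sigma^2)$. The following are equivalent.

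(i) There are $\delta_N\to0$ and, with probability tending to one, $\delta_N$-solutions for the prior $\phi$ such that $(\beta_N,E_N)\to(\beta,E)$ and $\|m-m^\circ\|\to0$ in probability.

(ii) $\nu E=E_*$, and $L_0(\nu h;E_*)\propto L_\phi(h;E)^\nu$ for real $h$.

If these hold, then $\nu$ is rational. If moreover $E$ lies outside a discrete subset of $(0,\infty)$ that depends only on $\phi$, then $\nu$ is an integer. For an integer $\nu=n$, condition (ii) says that $E=E_*/n$ and $P_0=\phi^{[n,E]}$.

### C. Reduction to a problem about curves

The first equation in (3) says that all the points $(m_i,u_i)$ lie on the plane curve
$$\Gamma(F,\gamma)=\{(m,u)\in\mathbb R^2:\ m=F(u+\gamma m)\}.$$
Write $\Gamma_0=\Gamma(F_0,\gamma_*)$. This curve is parametrized by $\xi\mapsto(F_0(\xi),\xi-\gamma_*F_0(\xi))$. Since $F_0$ is analytic and not affine, each straight line meets $\Gamma_0$ in at most countably many points.

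**Lemma 2.** Take a sequence of realizations, with $N\to\infty$, along which $\|X\|_{\rm op}$ is bounded and limits 1 and 2 of Lemma 1 hold. Suppose that the $k$-th realization has a $\delta_k$-solution $m^k$ with associated pair $(F_k,\gamma_k)$, where $\delta_k\to0$ and $\|m^k-m^\circ\|\to0$. Then
$$\mathrm{dist}\big(p,\Gamma(F_k,\gamma_k)\big)\to0\quad\text{for every }p\in\Gamma_0.$$

*Proof.* Let $\Delta_i=m_i^k-F_k(\xi_i^k)$. The point $(m_i^k-\Delta_i,\ u_i^k+\gamma_k\Delta_i)$ lies on $\Gamma(F_k,\gamma_k)$. We also have $\gamma_k\le2\alpha$ and $\|u^k-u^\circ\|\le\|X\|_{\rm op}^2\|m^k-m^\circ\|$. Hence the mean squared distance from the points $(m_i^\circ,u_i^\circ)$ to $\Gamma(F_k,\gamma_k)$ tends to zero.

The limiting law of $\xi_i^\circ$ has a positive density. Thus every disc centred on $\Gamma_0$ contains a non-vanishing fraction of those points, and the claim follows. ∎

The next lemma shows that the curve determines the pair $(F,\gamma)$.

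**Lemma 3.** Assume (A1). Let $F$ be meromorphic on $\mathbb C$, and real and finite on $\mathbb R$. If $\gamma\in\mathbb R$ and $\Gamma_0\subset\Gamma(F,\gamma)$, then $\gamma=\gamma_*$ and $F=F_0$.

*Proof.* Put $c=\gamma-\gamma_*$ and $T(\xi)=\xi+cF_0(\xi)$. The hypothesis reads $F\circ T=F_0$ on $\mathbb R$, so it suffices to prove $c=0$.

Suppose $c\ne0$. Then $T$ is meromorphic and not affine. The poles of $T$, together with the preimages under $T$ of the poles of $F$, form a closed countable set. Its complement is connected, so on that complement
$$\xi=T(\xi)-cF(T(\xi)).$$
Thus $T$ is injective outside a countable set.

Since $T$ is an open map, one coincidence $T(\xi_1)=T(\xi_2)$ with $\xi_1\ne\xi_2$ would produce uncountably many. Hence $T$ is injective on $\mathbb C$, and is therefore a Möbius map. A Möbius map that is real and finite on $\mathbb R$ is affine, which is a contradiction. ∎

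### D. Proofs of the classification

Both priors in (2) satisfy $L_\phi(h;E)\propto1+\lambda e^{sh^2/(2E)}$. For the Gaussian slab,
$$s=\frac{E\tau}{1+E\tau},\qquad \lambda=\frac{\rho\sqrt{1-s}}{1-\rho}.$$
For the flat slab, $s=1$ and $\lambda=\rho\sqrt{2\pi/E}/(1-\rho)$. In both cases
$$F(\xi)=\frac{\xi}{a+Be^{-\kappa\xi^2}},\qquad a=\frac\gamma s,\quad B=\frac a\lambda,\quad \kappa=\frac\beta{2a}.\tag{9}$$

The density of $w+Z/\sqrt{E_*}$ at $z$ is proportional to $e^{-E_*z^2/2}L_0(E_*z;E_*)$. Expanding by the binomial theorem and deconvolving, we find that for $0<s<1$,
$$P_0=P_{n,\lambda,s,E_*}\iff L_0(h;E_*)\propto\big(1+\lambda e^{sh^2/(2nE_*)}\big)^n.\tag{10}$$
For $s=1$ the right-hand condition is impossible, because the density would not be integrable.

*Proof of Theorem 1(a).* By (8) and (10), $\gamma=\gamma_*$ and $L_0(\xi/\sigma^2;E_*)\propto L_\phi(\beta\xi;E)^n$. Taking logarithmic derivatives gives $F=F_0$. The first equation of (3) is then statement 1 of Lemma 1.

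The function $F_0'$ is bounded and continuous, and equals $\sigma^{-2}$ times the scalar posterior variance. Statement 2 therefore gives $N^{-1}\sum_iF_0'(\xi_i^\circ)\to v_*/\sigma^2$. The second equation of (3) now follows from (6). ∎

*Proof of Theorem 1(b) and (c).* Suppose that one of the two claims fails. Then for every $k$ the forbidden event with $\delta=1/k$ has a probability that does not tend to zero. Since $\|X\|_{\rm op}\to1+\sqrt\alpha$ in probability, we can select realizations and solutions satisfying the hypotheses of Lemma 2. In case (c), their hyper-parameters stay outside the given neighbourhood. We reach a contradiction by showing that $P_0$ has an order and that a subsequence of the hyper-parameters converges to (8).

*Step 1: the parameters cannot degenerate.* Let $(a_k,B_k,\kappa_k)$ be the parameters in (9), and pass to a subsequence with $\gamma_k\to\gamma\in[0,2\alpha]$. Take $p=(m,u)\in\Gamma_0$ with $m\ne0$, and points $(m_k,u_k)\in\Gamma(F_k,\gamma_k)$ tending to $p$. With $\xi_k=u_k+\gamma_km_k$ and $\xi=u+\gamma m$, we have
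$$a_k+B_ke^{-\kappa_k\xi_k^2}=\xi_k/m_k\to\xi/m.$$
Both terms on the left are positive. So $a_k$ is bounded, and we may assume $a_k\to a\ge\gamma$.

Discard the countably many points of $\Gamma_0$ that lie on the lines $m=0$ and $\xi=am$. At every remaining point,
$$\ln B_k-\kappa_k\xi_k^2\to\ln(\xi/m-a)\in\mathbb R.$$
A level set of $\xi^2$ consists of at most two lines, so two of the remaining points have different values of $\xi^2$. Subtracting the relations at these two points shows that $\kappa_k\to\kappa\in[0,\infty)$, and then that $B_k\to B\in(0,\infty)$.

By continuity, $\Gamma_0\subset\Gamma(F,\gamma)$ for $F(\xi)=\xi/(a+Be^{-\kappa\xi^2})$. Lemma 3 gives $\gamma=\gamma_*$ and $F=F_0$. In particular $a\ge\gamma_*>0$, and $\kappa>0$ because $F_0$ is not affine.

*Step 2: the temperature is an integer.* We now have $\beta_k=2a_k\kappa_k\to\beta=2a\kappa>0$. Put $\lambda=a/B$, $s=\gamma_*/a\le1$ and $\nu=1/(\beta\sigma^2)$. The identity $F_0=F$ becomes
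$$\frac d{d\xi}\ln L_0(\xi/\sigma^2;E_*)=\nu\,\frac d{d\xi}\ln\big(1+\lambda e^{\kappa\xi^2}\big),$$
and it extends to $\mathbb C$ as an identity of meromorphic functions.

The function $1+\lambda e^{\kappa\xi^2}$ has complex zeros, and all of them are simple. The right side therefore has poles with residue $\nu$. The residues of the left side are multiplicities of zeros of an entire function. Hence $\nu$ is a positive integer $n$.

Integrating and substituting $h=\xi/\sigma^2$ gives the right-hand condition in (10). Thus $s<1$ and $P_0$ has order $n$. Finally, $s_k\to s<1$, $\lambda_k\to\lambda$, $\beta_k\to1/(n\sigma^2)$ and $E_k=\gamma_k\beta_k\to E_*/n$. The slab is therefore eventually Gaussian, and the hyper-parameters converge to (8). ∎

*Proof of Corollary 1.* Part (a) follows from Lemma 1. For any estimator $m$,
$$\mathbb E\|m-w^0\|^2=\mathbb E\|\langle w\rangle_0-w^0\|^2+\mathbb E\|m-\langle w\rangle_0\|^2.\tag{11}$$
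Applying this to $m^\circ$ and using (A2) gives $\mathbb E\|m^\circ-\langle w\rangle_0\|^2\to0$. If $\|m-m^\circ\|^2>\delta$ with probability tending to one, then (11) yields $\liminf\mathbb E\epsilon_g\ge\epsilon_*+\delta/4$. This proves (b).

For (c), consider a $\delta$-solution with $\|m-m^\circ\|^2\le\delta$, where $\delta$ is small. By Lemma 1, the left side of (5) is close to $\sigma^2\gamma_*/\alpha$. By Theorem 1(c), the right side is close to $n\sigma^2\gamma_*/\alpha$. For $n\ge2$ they differ by more than $\delta$. A rule obeying (5) therefore has $\|m-m^\circ\|^2>\delta$ with probability tending to one, and we conclude as before. ∎

*Proof of Theorem 2.* Condition (ii) is equivalent to $(F,\gamma)=(F_0,\gamma_*)$. It implies (i) by the proof of Theorem 1(a). Conversely, assume (i) and select realizations as in Lemma 2. Since $F_k\to F$ locally uniformly on $\mathbb R$, we obtain $\Gamma_0\subset\Gamma(F,\gamma)$, and Lemma 3 gives (ii).

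By Hadamard's theorem, a zero-free entire function of order at most two is the exponential of a polynomial of degree at most two. So $L_\phi(\cdot\,;E)$ has a zero unless $\phi$ is Gaussian or a point mass. Under (A1) and (ii), both $L_0$ and $L_\phi$ therefore have zeros. Comparing residues of their logarithmic derivatives shows that $\nu$ is rational, and that it is an integer if $L_\phi(\cdot\,;E)$ has a simple zero.

We next show that a simple zero exists outside a discrete set of $E$. Fix $E_1>0$ and a zero $h_1$ of $L_\phi(\cdot\,;E_1)$, of multiplicity $p$. The function $L_\phi$ is jointly holomorphic for $\mathrm{Re}\,E>0$ and obeys $\partial_EL_\phi=-\frac12\partial_h^2L_\phi$. Its Taylor expansion therefore gives
$$t^{-p}L_\phi(h_1+t\zeta;E_1+t^2)\to c\,\mathrm{He}_p(\zeta)\qquad(t\to0\text{ in }\mathbb C),$$
locally uniformly in $\zeta$, with $c\ne0$. The Hermite polynomial $\mathrm{He}_p$ has simple zeros. By Hurwitz's theorem, $L_\phi(\cdot\,;E)$ has a simple zero for every $E\ne E_1$ near $E_1$, as required.

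The last assertion follows from $\sum_\ell w_\ell^2=n\bar w^2+\sum_\ell(w_\ell-\bar w)^2$. This identity gives $L_{\phi^{[n,E]}}(nh;nE)\propto L_\phi(h;E)^n$, and a law is determined by this transform. ∎

## IV. Exact solutions and the exact posterior

### A. Synthetic model

Theorem 1(a) provides a solution with a vanishing residual. We now give a range in which the exact solution is unique and optimal. It includes any $\alpha$ when $s$ is small, and any shape $(n,\lambda,s)$ when $\alpha$ is large.

**Theorem 3.** Fix $n$, $\lambda$ and $s_0<1$. There is a constant $K$ such that the following holds whenever $0<s\le s_0$ and $\alpha/s\ge K(1+\sqrt\alpha)$. For a suitable $E$, the law $P_0=P_{n,\lambda,s,E}$ has order $n$ and satisfies (A1) and (A2). With probability tending to one, the equations (3) at the values $(\beta,\tau,\rho)$ of (8) have exactly one solution, and it satisfies $\|m-m^\circ\|\to0$ in probability.

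*Proof.* By scaling, the number $d=Ev(E)$ for the law $P_{n,\lambda,s,E}$ does not depend on $E$. The variance of this law is at most $s/((1-s)E)$, so the best linear estimator gives $d\le s$. Taking $K\ge2$ ensures $d\le\alpha/2$. Then $E=(\alpha-d)/\sigma^2$ solves (6).

The quantity $-v'$ is the mean squared posterior variance [17], which is at most $\mathbb Ew^4\le3s^2/((1-s)E)^2$. The map $E'\mapsto\alpha/(\sigma^2+v(E'))$ therefore has slope at most $12/((1-s_0)K)^2$, which is below one for large $K$. So (6) has a unique solution, and the first assertion follows.

Rescale $y$ and $w$ so that $\beta=1$. Below, $C$ denotes constants depending only on $(n,\lambda,s_0)$. Put $a=\gamma_*/s$, so that $a\ge\alpha/2$ and $a\ge K(1+\sqrt\alpha)/2$.

Hold $(\beta,\tau,\rho)$ fixed and let $\gamma$ vary in $[0,\alpha]$. The parameter $a$ in (9) becomes $a_\gamma=\gamma+(1-s)a\in[(1-s_0)a,3a]$, and
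$$F_\gamma(\xi)=a_\gamma^{-1/2}\,\Psi\big(a_\gamma^{-1/2}\xi;\ \lambda\sqrt{a/a_\gamma}\big),\qquad \Psi(x;\lambda)=\frac{x}{1+\lambda^{-1}e^{-x^2/2}}.$$
Differentiation gives
$$|F_\gamma'|\le \frac Ca,\qquad |F_\gamma''|\le \frac C{a^{3/2}},\qquad |\partial_\gamma F_\gamma|\le \frac{C|\xi|}{a^2},\qquad |\partial_\gamma F_\gamma'|\le \frac C{a^2}.$$
The solutions of (3) are the fixed points of
$$\mathcal T(m,\gamma)=\Big(F_\gamma(\xi),\ \frac{\alpha}{1+N^{-1}\sum_iF_\gamma'(\xi_i)}\Big),\qquad \xi=Xy-(XX^\top-\gamma)m.$$

The second component always lies in $J=[\alpha-C,\alpha]\cap[0,\alpha]$, and we may take $\gamma_*\in J$. Since $\mathbb Ew^2\le C/a$, we have $\|Xy\|\le C\sqrt a$ with probability tending to one. With probability tending to one we also have, for all $\gamma\in J$,
$$\|XX^\top-\gamma\|_{\rm op}\le C(1+\sqrt\alpha)\le Ca/K.$$
It follows that $\|F_\gamma(\xi)\|\le Ca^{-1/2}+(C/K)\|m\|$. For large $K$, a convex set of the form $\{\|m\|\le Ca^{-1/2}\}\times J$ is thus invariant under $\mathcal T$. It contains every fixed point, and also $(m^\circ,\gamma_*)$.

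On this set $\|\xi\|\le C\sqrt a$. Increments $\dot m$ and $\dot\gamma$ change $\xi$ by at most $(Ca/K)\|\dot m\|+Ca^{-1/2}|\dot\gamma|$ in norm. The derivative bounds then show that $\mathcal T$ has Lipschitz constant at most $C/K$ in the norm $\|m\|+a^{-1/2}|\gamma|$. For large $K$ it is a contraction and has a unique fixed point. By Theorem 1(a), it moves $(m^\circ,\gamma_*)$ by $o(1)$, so the fixed point is within $o(1)$ of that pair. ∎

### B. Exact posterior mean at finite size

The same integers appear without the EC approximation and without a limit.

**Theorem 4.** Fix a matrix $X$ whose rows $X_1,\ldots,X_N$ are non-zero, with $X_1$ parallel to no other row. Let $\langle w\rangle$ be the exact posterior mean for the Gaussian slab in (2), and put $\nu=1/(\beta\sigma^2)$.

(a) If $\nu$ is an integer, then $\langle w\rangle$ is a proper Bayes estimator at the true noise level. It is admissible for the loss $|m-w^0|^2$.

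(b) Otherwise, some estimator has strictly smaller risk than $\langle w\rangle$ at every $w^0\in\mathbb R^N$.

*Proof.* (a) Let $\nu=n$. Draw $w^{(1)},\ldots,w^{(n)}\in\mathbb R^N$ from the $n$-fold product of the prior, reweighted by $\exp(-\frac\beta2\sum_\ell|X^\top(w^{(\ell)}-\bar w)|^2)$, and set $w^0=\bar w$. We have
$$n|y-X^\top\bar w|^2+\sum_\ell|X^\top(w^{(\ell)}-\bar w)|^2=\sum_\ell|y-X^\top w^{(\ell)}|^2.$$
Since $n\beta=\sigma^{-2}$, the copies are independent given $y$, and each follows the postulated posterior. Hence $\mathbb E[w^0\mid y]=\langle w\rangle$. A unique Bayes estimator with finite Bayes risk is admissible.

(b) Let $V$ be the span of the rows. Projecting $y$ onto $V$ does not change $\langle w\rangle$, so we take $y\in V$. Then $X^\top\langle w\rangle=\beta^{-1}\nabla\ln\mathcal L(y)$, where
$$\mathcal L(y)=\int e^{\beta y\cdot X^\top w-\beta|X^\top w|^2/2}\prod_i\phi(dw_i)=\sum_{S\subset\{1,\ldots,N\}}c_S\,e^{y^\top A_Sy}.$$
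Here $c_S>0$, and $A_S$ is positive semidefinite with range $\mathrm{span}\{X_i:i\in S\}$.

Choose $q\in V$ orthogonal to $X_1$ and to no other row. As $T\to\infty$, every term with $S\not\subset\{1\}$ vanishes, and
$$\mathcal L(tX_1+\mathrm iTq)\to c_\emptyset+c_{\{1\}}e^{bt^2},\qquad b>0,$$
locally uniformly in $t\in\mathbb C$. By Hurwitz's theorem, $\mathcal L$ has a simple zero on some complex line.

Suppose that $X^\top\langle w\rangle$ were admissible for $\theta=X^\top w^0\in V$ under squared loss. Brown's theorem [12, Theorem 3.1.1] states that such an estimator equals $\sigma^2\nabla\ln\mathcal L_1$ almost everywhere, where
$$\mathcal L_1(y)=\int e^{(y\cdot\theta-|\theta|^2/2)/\sigma^2}\,\Pi(d\theta)$$
is finite on $V$ for some non-zero measure $\Pi$. Then $\mathcal L_1$ is entire, and $\mathcal L\nabla\mathcal L_1=\nu\mathcal L_1\nabla\mathcal L$ on the complexification of $V$. The set $\{\mathcal L\ne0\}$ is connected, so this linear equation shows that $\mathcal L_1$ has no zero there. Comparing residues at the simple zero forces $\nu$ to be an integer, a contradiction.

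Hence $X^\top\langle w\rangle$ is dominated by $X^\top\langle w\rangle+\Delta(y)$, for some $V$-valued $\Delta$ that is not almost everywhere zero. All the risks are finite, so for every $w^0$,
$$2\,\mathbb E\big[\Delta\cdot X^\top(\langle w\rangle-w^0)\big]\le-\mathbb E|\Delta|^2<0.$$
We transfer the improvement to the loss $|m-w^0|^2$ by Shinozaki's device [18]. The risk of $\langle w\rangle+cX\Delta$ minus that of $\langle w\rangle$ is at most $-(c-c^2\|X\|_{\rm op}^2)\,\mathbb E|\Delta|^2$. This is negative for $0<c<\|X\|_{\rm op}^{-2}$. ∎

## V. Summary and discussion

Under (A1) and (A2), tuning makes the spike-and-slab EC estimator asymptotically Bayes-optimal exactly when the signal law has an order $n$. The optimal noise variance is then $n\sigma^2$, and the marginal-likelihood equation is compatible with it only for $n=1$.

Two consequences deserve comment. First, optimal prediction does not validate the tuned model. At (8), the EC posterior variances are $n$ times the true ones. By (10), a reported inclusion probability $\pi$ corresponds to a true one of $1-(1-\pi)^n$. For $n\ge2$, the posterior expected number of non-zero components, the tuning parameter used for the supernova data in [1], therefore underestimates the true number by a factor between $1$ and $n$.

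Second, the exceptional values of $E$ in Theorem 2 do occur. For any $P_0$ satisfying (A1) and any integer $p\ge2$, the prior $\phi=P_0^{[p,E_*]}$ satisfies condition (ii) with $E=pE_*$ and $\beta=p/\sigma^2$. An underestimated noise level can thus be optimal for a suitable prior, although never for the priors (2).

Several questions remain open. The gap $\delta$ is obtained by compactness and is not explicit. Outside the range of Theorem 3, we have not shown that an exact stationary point lies near $m^\circ$. We have not analysed the convergence of Newton's method or the accuracy of the formula (4). Finally, we do not know whether the large-system classification extends from EC solutions to the exact posterior mean of the mismatched model.
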